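\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Second-order statistics of fermionic Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over Haar random pure fermionic Gaussian states with a fixed subsystem dimension difference, the variance of von Neumann entropy stays bounded while the mean entanglement capacity grows linearly. We determine how far these results extend when the Haar measure is replaced by an exact Gaussian state $t$-design. They fail at $t=3$, where the variance can grow linearly while the capacity vanishes. For $t\geq4$ and arbitrary subsystem dimensions, every $t$-design reproduces the mean and variance of the entropy within $O(t^{-2})$ and the mean capacity within $O(t^{-2}\ln t)$, with constants independent of the dimensions. We construct designs showing that all three rates are optimal when the dimension difference is fixed and the dimensions are large. In the same regime, the entropy has a Gaussian limit over all $t$-designs if and only if $t$ tends to infinity with the dimensions.
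\end{abstract}

\section{Introduction}\label{sec:intr}
Random states are the usual benchmark for the entanglement that a quantum system typically carries. The benchmark values are computed over a Haar measure, whereas the ensembles of quantum information processing often agree with that measure only on a few copies of the state. Such ensembles are called designs. It is natural to ask which Haar values a design must share.

In this work, we answer this question for the second-order statistics of fermionic Gaussian states. Over the Haar measure, the mean von Neumann entropy was found by Bianchi, Hackl, and Kieburg~\cite{BHK21}. Huang and Wei~\cite{HW22} computed the entropy variance and the mean entanglement capacity for small dimension differences, see also~\cite{BNP21}, and conjectured a Gaussian limit for the entropy. They later obtained both statistics for all dimensions~\cite{HW23a,HW23b}. On the side of designs, Gaussian Clifford circuits match three Haar moments~\cite{WHLB23} but not four~\cite{STT26}. The higher moment operators are described in~\cite{STT26,BDLCG26}, and approximate designs of low depth are constructed in~\cite{WCL26}. Entanglement over designs of the full Hilbert space has been studied in~\cite{Low09,LLZZ18}. There, the purity already forces the entropy to be nearly maximal. That argument is not available for a balanced cut of a Gaussian state, whose typical entropy lies an extensive amount below the maximum.

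We first describe the model. Consider $N=m+n$ fermionic modes with Majorana operators $\gamma_1,\dots,\gamma_{2N}$, where $\{\gamma_j,\gamma_l\}=2\delta_{jl}$. A pure Gaussian state $\rho$ corresponds to a real antisymmetric matrix $\Omega$ with $\Omega^2=-\mathrm{I}$ through Wick's formula
\begin{equation}\label{eq:wick}
\tr\left(\rho\,\imath^{r}\gamma_{j_1}\cdots\gamma_{j_{2r}}\right)=\Pf\Omega_{I},\qquad I=\{j_1<\dots<j_{2r}\},
\end{equation}
and its odd moments vanish. The group $\mathrm{O}(2N)$ acts transitively by $\Omega\mapsto Q\Omega Q^{T}$, which is a unitary conjugation of $\rho$. We call the invariant probability measure the Haar measure and write $\E$ and $\V$ for its mean and variance.

Subsystem $A$ consists of the first $m$ modes and subsystem $B$ of the other $n$, where $1\leq m\leq n$ and $a=n-m$. The $2m\times2m$ block $\Omega_A$ has eigenvalues $\pm\imath x_i$ with $x_i\in[0,1]$, and we work with the variables $y_i=1-x_i^2$. The von Neumann entropy and the entanglement capacity are
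\begin{equation}
S=\sum_{i=1}^m h(y_i),\qquad C=\sum_{i=1}^m u(y_i),
\end{equation}
where, with $x=\sqrt{1-y}$,
\begin{equation}
h(y)=-\frac{1-x}{2}\ln\frac{1-x}{2}-\frac{1+x}{2}\ln\frac{1+x}{2},\qquad u(y)=\frac{y}{4}\ln^2\frac{1+x}{1-x}.
\end{equation}
Under the Haar measure, the density of the spectrum $(y_1,\dots,y_m)\in[0,1]^m$ is proportional to~\cite{BHK21}
\begin{equation}\label{eq:dens}
\prod_{i<j}(y_i-y_j)^2\prod_{i=1}^m w(y_i),\qquad w(y)=y^{a}(1-y)^{-1/2}.
\end{equation}
The variance formula conjectured in~\cite{HW22} and proved in~\cite{HW23a} is
\begin{align}\label{eq:var}
\V[S]={}&\left(\frac12-N\right)\psi_1(2N)+\left(n-\frac12\right)\psi_1(2n)+\left(\frac{m(2m+n-1)}{2N-1}-\frac18\right)\psi_1(N)\nonumber\\
&+\frac{\psi_1(n)}{8}-\frac12\left(\psi_0(2N)-\psi_0(2n)\right),
\end{align}
where $\psi_0$ and $\psi_1$ are the digamma and trigamma functions. For fixed $a$ and $m\to\infty$, the exact formulas of~\cite{BHK21,HW23a,HW23b} give
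\begin{equation}\label{eq:haar}
\frac{\E[S]}{m}\to2\ln2-1,\qquad \V[S]\to v=\frac38-\frac{\ln2}{2}>0,\qquad \frac{\E[C]}{m}\to\frac{\pi^2}{8}-1.
\end{equation}

A \emph{$t$-design} is a probability measure $\nu$ on pure Gaussian states, not necessarily uniform on its support, such that
\begin{equation}\label{eq:design}
\E_\nu\!\left[\rho^{\otimes t}\right]=\E\!\left[\rho^{\otimes t}\right].
\end{equation}
A $t$-design is also a design of every lower order. We begin with an elementary example showing that three copies imply none of the limits~\eqref{eq:haar}.

\begin{proposition}\label{prop1}
For any $m\leq n$, there is a $3$-design $\nu$ under which $C=0$ almost surely and
\begin{equation}\label{eq:prop1}
\E_\nu[S]=\frac{2mn}{2N-1}\ln2,\qquad \V_\nu[S]=\frac{2mn(2m-1)(2n-1)}{(2N-1)^2(2N-3)}\ln^22.
\end{equation}
There is also a $3$-design under which $S$ is constant.
\end{proposition}

The proof is in section~\ref{sec:2.1}. The first design has the spectrum of the Gaussian Clifford ensemble of~\cite{WHLB23}. For fixed $a$, its variance is asymptotic to $(m/8)\ln^22$, so the two second-order statistics have exchanged their orders of magnitude. Our main result is that a fourth copy removes every error that grows with the dimensions.

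\begin{proposition}\label{prop2}
There is an absolute constant $c$ such that, for any $m\leq n$, any $t\geq4$, and any $t$-design $\nu$,
\begin{align}
\left|\E_\nu[S]-\E[S]\right|&\leq c\,t^{-2},\label{eq:upm}\\
\left|\V_\nu[S]-\V[S]\right|&\leq c\,t^{-2},\label{eq:upv}\\
\left|\E_\nu[C]-\E[C]\right|&\leq c\,t^{-2}\ln t.\label{eq:upc}
\end{align}
Moreover, $\mathbb{P}_\nu\left(|S-\E[S]|>z\right)\leq2\e^{-z/c}$ for all $z\geq0$.
\end{proposition}

Proposition~\ref{prop2} is proved in section~\ref{sec:2.3}. In particular, every $4$-design has a bounded entropy variance and, for fixed $a$, the capacity slope $\pi^2/8-1$. The formula~\eqref{eq:var} holds to any prescribed accuracy at a design order that does not depend on the number of modes. For comparison, uniform approximation of $h$ by polynomials gives $O(m/t^2)$ in place of~\eqref{eq:upm}, which does not determine even the volume-law coefficient at any fixed $t$. We know of no earlier bound over Gaussian designs that is independent of the dimensions.

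The next result shows that none of the three rates can be improved.

\begin{proposition}\label{prop3}
There is an absolute constant $c'>0$ such that, for any fixed $a\geq0$ and $t\geq4$, and all $m\geq m_0(a,t)$,
\begin{align}
\sup_\nu\left|\E_\nu[S]-\E[S]\right|&\geq c'\,t^{-2},\label{eq:lom}\\
\sup_\nu\left|\V_\nu[S]-\V[S]\right|&\geq c'\,t^{-2},\label{eq:lov}\\
\sup_\nu\left|\E_\nu[C]-\E[C]\right|&\geq c'\,t^{-2}\ln t,\label{eq:loc}
\end{align}
where the suprema are over all $t$-designs.
\end{proposition}

The designs are constructed in section~\ref{sec:2.4}. Table~\ref{table1} collects the resulting orders. Its entry $m^2$ is attained by the equal mixture of the Haar measure and the first design of proposition~\ref{prop1}, whose mean entropies differ by order $m$.

\begin{table}[ht]
\centering
\caption{Order of the largest deviation from the Haar value over $t$-designs, for fixed $a$ and $t$ and large $m$.}\label{table1}
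\medskip
\begin{tabular}{lccc}
\hline\hline
 & mean entropy & entropy variance & mean capacity\\
\hline
$t\leq3$ & $m$ & $m^2$ & $m$\\
$t\geq4$ & $t^{-2}$ & $t^{-2}$ & $t^{-2}\ln t$\\
\hline\hline
\end{tabular}
\end{table}

We finally turn to the distribution of the entropy and to the standardized variable of~\cite{HW22},
\begin{equation}
X=\frac{S-\E[S]}{\sqrt{\V[S]}}.
\end{equation}

\begin{proposition}\label{prop4}
There is an absolute constant $c$ such that, for any $m\leq n$, any $t\geq4$, any $t$-design $\nu$, and any $1$-Lipschitz function $\phi$,
\begin{equation}\label{eq:wass}
\left|\E_\nu[\phi(S)]-\E[\phi(S)]\right|\leq c/t.
\end{equation}
For fixed $a$ and given orders $t_m$, the variable $X$ converges in distribution to a standard Gaussian along every sequence of $t_m$-designs as $m\to\infty$ if and only if $t_m\to\infty$.
\end{proposition}

The proof is in section~\ref{sec:2.5}. For the Haar measure itself and fixed $a$, the Gaussian limit follows by approximation from a theorem of Breuer and Duits~\cite{BD17}, and we claim no novelty for that case.

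The threshold $t=4$ has a short explanation. Two copies determine the mean of the characteristic polynomial $\prod_i(z-y_i)$, and four copies determine its mean squared modulus at complex $z$. The latter bounds $\sum_i\ln|z-y_i|$ from above. Since the spectrum lies in $[0,1]$, this sum is harmonic off that interval, and an upper bound on it implies a lower bound. The control of zeros through logarithmic potentials is familiar from the Offord-type estimates of Sodin~\cite{Sodin00}, and second moments of characteristic polynomials are used in a related spirit in~\cite{BCG22}. We also use the variance identities and the Jacobi matrix viewpoint of~\cite{BD14,BD17,Hardy15}. The optimal dependence on $t$ comes from localizing the argument at the edge $y=0$, where $h$ and $u$ are singular.

Section~\ref{sec:2} contains the proofs. Sections~\ref{sec:2.1} and~\ref{sec:2.2} translate the design condition into estimates on the spectrum. The upper bounds, the lower bounds, and the distribution are treated in sections~\ref{sec:2.3}, \ref{sec:2.4}, and~\ref{sec:2.5}, respectively. Appendix~\ref{app:A} derives integral representations of $h$ and $u$, and appendix~\ref{app:B} constructs a multiplier needed for~\eqref{eq:lov}.

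\section{Estimation of second-order statistics}\label{sec:2}
Throughout, $k=\lfloor t/2\rfloor$, and $\cP_k$ is the space of symmetric polynomials in $y_1,\dots,y_m$ of degree at most $k$ \emph{in each variable}. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We often write $y=\sin^2\theta$, so that $\cos2l\theta=T_l(1-2y)$ is a Chebyshev polynomial. For a continuous function $f$ on $[0,1]$, put
\begin{equation}
Y[f]=\sum_{i=1}^m f(y_i)-\E\!\left[\sum_{i=1}^m f(y_i)\right],\qquad \bar S=Y[h].
\end{equation}
The centering is always by the Haar mean. Given a design $\nu$, we use the norms
\begin{equation}
\|Z\|_p=\left(\E_\nu|Z|^p\right)^{1/p},\qquad \|Z\|=\sup_{p\geq1}\frac{\|Z\|_p}{p}.
\end{equation}
A bound $\|Z\|\lesssim1$ is equivalent to an exponential tail bound with absolute constants. The Haar measure is a design of every order, so all estimates for designs apply to it as well.

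\subsection{Spectral characterization of designs}\label{sec:2.1}
\begin{lemma}\label{lem1}
Every $t$-design $\nu$ satisfies
\begin{equation}\label{eq:crit}
\E_\nu[\Phi]=\E[\Phi]\qquad\text{for all }\Phi\in\cP_k.
\end{equation}
Conversely, every symmetric probability law on $[0,1]^m$ that satisfies~\eqref{eq:crit} is the law of the spectrum under some $t$-design.
\end{lemma}

\begin{proof}
Since $\det(z+\Omega_A)=\prod_i(z^2+x_i^2)$, the $r$-th elementary symmetric polynomial of $x_1^2,\dots,x_m^2$ is the sum of $(\Pf\Omega_I)^2$ over $I\subset\{1,\dots,2m\}$ with $|I|=2r$. By~\eqref{eq:wick}, it is a linear function of $\rho^{\otimes2}$. Each $\Phi\in\cP_k$ is a polynomial of total degree at most $k$ in these elementary symmetric polynomials. Hence it is a linear function of $\rho^{\otimes t}$, which proves~\eqref{eq:crit}.

For the converse, we use the modewise decomposition~\cite{BR04}. By an element of $\mathrm{O}(2m)\times\mathrm{O}(2n)$, any $\Omega$ can be brought to the direct sum of $n-m$ copies of $\mathbb{A}$ in subsystem $B$ and the $m$ blocks
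\begin{equation}
\begin{pmatrix}x_i\mathbb{A}&\xi_i\mathbb{B}\\-\xi_i\mathbb{B}&x_i\mathbb{A}\end{pmatrix},\qquad
\mathbb{A}=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
\mathbb{B}=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad x_i^2+\xi_i^2=1.
\end{equation}
The $i$-th block acts on the $i$-th modes of $A$ and $B$. Its principal Pfaffians are $0$, $1$, $x_i$, and $\pm\xi_i$, so the state is affine in each pair $(x_i,\xi_i)$. The average $\mathcal{M}$ of $\rho^{\otimes t}$ over $\mathrm{O}(2m)\times\mathrm{O}(2n)$ is therefore a polynomial of degree at most $t$ in each pair.

Conjugating the $i$-th block by $\mathrm{diag}(\mathbb{B},\mathbb{B})$ changes the sign of $x_i$ only, and conjugating it by $\mathrm{diag}(-\mathrm{I}_2,\mathrm{I}_2)$ changes the sign of $\xi_i$ only. These maps and the permutations of blocks leave $\mathcal{M}$ unchanged. Averaging the polynomial over them and inserting $x_i^2=1-y_i$ and $\xi_i^2=y_i$ shows that the entries of $\mathcal{M}$ belong to $\cP_k$.

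Now draw the spectrum from the given law, form the above state, and apply a uniformly random element of $\mathrm{O}(2m)\times\mathrm{O}(2n)$. The resulting ensemble satisfies $\E_\nu[\rho^{\otimes t}]=\E_\nu[\mathcal{M}]=\E[\mathcal{M}]=\E[\rho^{\otimes t}]$.
\end{proof}

We specify designs by their spectral laws from now on. For an integer $L\geq0$, let $w_L$ be the Gauss quadrature measure of $w$ with $m+L$ nodes. It has positive weights, its nodes lie in $(0,1)$, and it integrates polynomials of degree up to $2m+2L-1$ exactly~\cite{Szego}. Define the \emph{quadrature design} $\nu_L$ by replacing $w$ with $w_L$ in~\eqref{eq:dens}. The squared Vandermonde factor has degree $2m-2$ in each variable, so~\eqref{eq:crit} holds on $\cP_{2L+1}$ and
\begin{equation}\label{eq:nuL}
\nu_L\text{ is a }(4L+3)\text{-design}.
\end{equation}
Under $\nu_L$, the $y_i$ are distinct and occupy all but $L$ of the nodes.

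\begin{proof}[Proof of proposition~\ref{prop1}]
Under the $3$-design $\nu_0$ all nodes are occupied, so $S$ is constant. For the other design, take a Haar spectrum and replace each $y_i$ independently by $1$ with probability $y_i$ and by $0$ otherwise. This preserves all averages in $\cP_1$ and thus defines a $3$-design. Since $u(0)=u(1)=h(0)=0$ and $h(1)=\ln2$, we have $C=0$ and $S=H\ln2$, where $H$ is the number of ones. Aomoto's formula~\cite{Aomoto87} for the density~\eqref{eq:dens} reads
\begin{equation}
\E[y_1\cdots y_j]=\prod_{i=1}^j\frac{n+1-i}{N+\frac12-i},\qquad j\leq m.
\end{equation}
It gives
\begin{equation}
\E_\nu[H]=\frac{mn}{N-\frac12},\qquad \E_\nu[H(H-1)]=\frac{m(m-1)n(n-1)}{\left(N-\frac12\right)\left(N-\frac32\right)},
\end{equation}
and~\eqref{eq:prop1} follows.
\end{proof}

\subsection{Linear statistics over designs}\label{sec:2.2}
For a continuous complex function $f$ on $[0,1]$, let $\sigma(f)$ be the supremum of the standard deviation of $\sum_if(y_i)$ over the ensembles~\eqref{eq:dens} with $w$ replaced by $w\e^{\chi}$, where $\chi$ is real and continuous. This is a seminorm that is continuous in the uniform norm.

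\begin{lemma}\label{lem2}
\begin{itemize}
\item[(a)] If $|f(y)-f(y')|\leq\sum_j\lambda_j|f_j(y)-f_j(y')|$ for all $y,y'$, with finitely many $\lambda_j\geq0$, then $\sigma(f)\leq\sum_j\lambda_j\sigma(f_j)$. In particular, $\sigma(\ln|f|)\leq\sigma(f)/\min|f|$ if $f$ has no zeros.
\item[(b)] One has $\sigma(y)\leq1$ and $\sigma\left(1/(z-y)\right)\leq1/\dist(z,[0,1])$ for complex $z\notin[0,1]$.
\item[(c)] For real $f$, one has $\E\big[\e^{Y[f]}\big]\leq\e^{\sigma^2(f)/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathrm{d}\mu=w\e^\chi\dd y$ and let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto polynomials of degree less than $m$. The ensemble is determinantal with kernel $\Pi(y,y')$. The variance of $\sum_if(y_i)$ has the standard forms, cf.~\cite{BD14},
\begin{equation}
\frac12\iint|f(y)-f(y')|^2\,\Pi^2(y,y')\dd\mu(y)\dd\mu(y')=\|(1-\Pi)f\,\Pi\|_{\mathrm{HS}}^2.
\end{equation}
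The first form and Minkowski's inequality give (a). For $f=1/(z-y)$, the operator $(1-\Pi)f\,\Pi$ annihilates the polynomials of degree less than $m$ that vanish at $z$. For $f=y$, it annihilates those of degree less than $m-1$. In both cases it has rank at most one, so its Hilbert-Schmidt norm is at most $\max|f|$. This gives (b).

Finally, the function $\tau\mapsto\ln\E[\e^{\tau Y[f]}]$ and its derivative vanish at zero. Its second derivative is the variance for the weight $w\e^{\tau f}$, which is at most $\sigma^2(f)$. This gives (c).
\end{proof}

The next lemma converts the Haar estimate (c) into two-sided estimates over a design. It has content only when $k\geq2$, that is, when $t\geq4$.

\begin{lemma}\label{lem3}
Let $\nu$ be a $t$-design. Let $q_\alpha(y)$, $|\alpha|<1$, be polynomials of degree at most $k/2$ without zeros in $[0,1]$, whose coefficients are holomorphic in $\alpha$. Suppose that the average of $\sigma^2(\ln|q_\alpha|)$ over each circle $|\alpha|=\varrho<1$ is at most $\kappa$. Then $U(\alpha)=Y[\ln|q_\alpha|]$ has an expansion
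\begin{equation}\label{eq:Ul}
U(\alpha)=U(0)+\Re\sum_{l\geq1}U_l\alpha^l,\qquad \|U_l\|\leq\beta:=4(1+\kappa)+2\|U(0)\|.
\end{equation}
Consequently, along the real segment $0\leq\alpha<1$,
\begin{equation}\label{eq:Ua}
\|U(\alpha)\|\leq\frac{\beta}{1-\alpha},\qquad \|U'(\alpha)\|\leq\frac{\beta}{(1-\alpha)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\sigma_\alpha=\sigma(\ln|q_\alpha|)$. The variable $\e^{2U(\alpha)}$ is a constant multiple of $\prod_i|q_\alpha(y_i)|^2\in\cP_k$. By lemmas~\ref{lem1} and~\ref{lem2}(c),
\begin{equation}
\E_\nu\big[\e^{2U(\alpha)}\big]=\E\big[\e^{2U(\alpha)}\big]\leq\e^{2\sigma_\alpha^2}.
\end{equation}
Thus $\mathbb{P}_\nu(U(\alpha)>\sigma_\alpha^2+z)\leq\e^{-2z}$, and the positive part satisfies $\|U_+(\alpha)\|\leq1+\sigma_\alpha^2$.

For every realization of the spectrum, $U$ is harmonic in the unit disc, which gives the expansion. Denote the average over $|\alpha|=\varrho$ by $\langle\cdot\rangle$. The formula for Fourier coefficients and the mean value property give
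\begin{equation}
|U_l|\varrho^l\leq2\langle|U|\rangle=4\langle U_+\rangle-2U(0).
\end{equation}
Taking norms and letting $\varrho\to1$ proves~\eqref{eq:Ul}. Summing the series and its derivative proves~\eqref{eq:Ua}.
\end{proof}

As a first application, let $t\geq4$, fix $l\geq1$, and set $r=1-1/(2l)$. Take
\begin{equation}
q_\alpha(y)=1-2r\alpha(1-2y)+r^2\alpha^2=\left(1-r\alpha\e^{2\imath\theta}\right)\left(1-r\alpha\e^{-2\imath\theta}\right).
\end{equation}
Then $U(0)=0$ and $U_l=-2r^lY[\cos2l\theta]/l$, while $\sigma(\ln|q_\alpha|)\leq4/(1-r)^2$ by lemma~\ref{lem2}. Since $r^l\geq1/2$, we obtain
\begin{equation}\label{eq:cheb}
\|Y[\cos2l\theta]\|\lesssim l^5.
\end{equation}
Hence a $4$-design reproduces every power sum of the spectrum up to an error independent of the dimensions, although only the first two power sums belong to $\cP_2$.

\subsection{Upper bounds on entropy variance and mean capacity}\label{sec:2.3}
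The bound~\eqref{eq:cheb} is too weak for the singular functions $h$ and $u$. We use instead the representations derived in appendix~\ref{app:A},
\begin{equation}\label{eq:rep}
h(y)=\int_0^\infty\omega_S(s)r_s(y)\dd s,\qquad u(y)=-\frac{\pi^2}{4}y+\int_0^\infty\omega_C(s)r_s(y)\dd s,
\end{equation}
where
\begin{equation}\label{eq:omega}
r_s(y)=\frac{y}{s+y},\qquad \omega_S(s)=\frac{1}{2\left(1+\sqrt{1+s}\right)},\qquad \omega_C(s)=\arsinh\frac{1}{\sqrt s}.
\end{equation}

\begin{lemma}\label{lem4}
For each integer $K\geq1$ there are real polynomials $h_K$ and $u_K$, independent of $m$ and $n$, with $\deg h_K<K$, $\deg u_K\leq K$, and $\max_{[0,1]}|h-h_K|\lesssim K^{-2}$, such that every $t$-design with $t\geq8K-4$ satisfies
\begin{equation}\label{eq:lem4}
\|Y[h-h_K]\|\lesssim\frac{1}{K^2},\qquad \|Y[u-u_K]\|\lesssim\frac{\ln(K+1)}{K^2}.
\end{equation}
\end{lemma}

\begin{proof}
The assumption on $t$ allows polynomials of degree $2K-1$ in lemma~\ref{lem3}. Put $M=K+1$ and $s_0=\pi^2/M^2$.

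\emph{Step 1: a polynomial localized at the edge.} Consider the Fej\'er polynomial
\begin{equation}
g(y)=\left(\frac{\sin M\theta}{M\sin\theta}\right)^2=\prod_{j=1}^{K}\left(1-\frac{y}{\sin^2(\pi j/M)}\right).
\end{equation}
It satisfies $0\leq g\leq1$ on $[0,1]$. The factors $j=1$ and $j=K$ show that
\begin{equation}\label{eq:grow}
g(-s)\geq(1+s/s_0)^{\min(K,2)},\qquad s\geq0.
\end{equation}
To bound $\sigma(g)$, we apply Cauchy's formula on the ellipse $z=\sin^2\vartheta$, where $\vartheta=\varphi+\imath\eta$, $0\leq\varphi\leq\pi$, and $\eta=1/M$. For $y\in[0,1]$,
\begin{equation}
\left|\frac{\mathrm{d}z/\mathrm{d}\varphi}{z-y}\right|=|\cot(\vartheta-\theta)+\cot(\vartheta+\theta)|\leq2\coth\eta.
\end{equation}
Lemma~\ref{lem2}(b) then gives
\begin{equation}\label{eq:sg}
\sigma(g)\leq\frac{\coth\eta}{\pi}\int_0^\pi\frac{\cosh^21}{M^2\left(\sin^2\varphi+\sinh^2\eta\right)}\dd\varphi=\frac{\cosh^21}{M^2\sinh^2\eta}\leq\cosh^21.
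\end{equation}

For $s\geq s_0$, define $b_s(y)=1-g(y)/g(-s)$. This polynomial is divisible by $s+y$, and it takes values in $[1/2,1]$ on $[0,1]$. The family $q_\alpha=1-3\alpha g/(2g(-s))$ has $|q_\alpha|\geq1/4$ and $U(0)=0$. It has $\kappa\lesssim1$ by~\eqref{eq:sg} and lemma~\ref{lem2}(a). Taking $\alpha=2/3$ and using~\eqref{eq:Ua}, we find
\begin{equation}\label{eq:bs}
\sigma(\ln b_s)\lesssim1,\qquad \|Y[\ln b_s]\|\lesssim1.
\end{equation}

\emph{Step 2: the range $s\geq s_0$.} Write
\begin{equation}\label{eq:split}
r_s=p_s-\frac{g_s}{g(-s)},\qquad p_s(y)=1-\frac{s\,b_s(y)}{s+y},\qquad g_s(y)=\frac{s\,g(y)}{s+y}.
\end{equation}
Here $p_s$ is a polynomial of degree less than $K$. Also $0\leq g_s\leq1$, and $\sigma(g_s)\leq\sigma(g)+1$ by lemma~\ref{lem2}(a) and (b). The functions $q_\alpha=b_s(1+\alpha g_s/2)$ are polynomials of degree at most $2K-1$, because $b_s$ cancels the pole of $g_s$. By~\eqref{eq:bs} and lemma~\ref{lem2}(a), lemma~\ref{lem3} applies with $\beta\lesssim1$. Since $U'(0)=Y[g_s]/2$,
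\begin{equation}\label{eq:far}
\|Y[g_s]\|\lesssim1,\qquad s\geq s_0.
\end{equation}

\emph{Step 3: the range $s\leq s_0$.} We move the zero $-s_0$ of $b_{s_0}$ by setting
\begin{equation}
q_\alpha(y)=b_{s_0}(y)\,\frac{\zeta_1+y}{s_0+y},\qquad \zeta_\tau=s_0(1-\alpha)^{3\tau/2},\quad0\leq\tau\leq1,
\end{equation}
with principal branches. These are polynomials of degree $K$. As $|\arg\zeta_\tau|<3\pi/4$, they have no zeros in $[0,1]$, and lemma~\ref{lem2}(b) gives $\sigma(\zeta_\tau/(\zeta_\tau+y))\leq\sqrt2$. From
\begin{equation}
\ln\frac{\zeta_1+y}{s_0+y}=\frac32\ln(1-\alpha)\int_0^1\frac{\zeta_\tau}{\zeta_\tau+y}\dd\tau
\end{equation}
we get $\sigma(\ln|q_\alpha|)\lesssim1+|\ln(1-\alpha)|$. By Parseval's identity, the average of $|\ln(1-\alpha)|^2$ over any circle $|\alpha|=\varrho<1$ is at most $\pi^2/6$. Together with~\eqref{eq:bs}, this shows that lemma~\ref{lem3} again applies with $\beta\lesssim1$.

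For $0\leq\alpha<1$ and $s=s_0(1-\alpha)^{3/2}$, one has $U'(\alpha)=3Y[r_s]/(2(1-\alpha))$. The second bound in~\eqref{eq:Ua} becomes
\begin{equation}\label{eq:near}
\|Y[r_s]\|\lesssim(s_0/s)^{2/3},\qquad 0<s\leq s_0.
\end{equation}

\emph{Step 4: integration over $s$.} Define
\begin{equation}
h_K=\int_{s_0}^\infty\omega_S(s)p_s\dd s,\qquad u_K=-\frac{\pi^2}{4}y+\int_{s_0}^\infty\omega_C(s)p_s\dd s.
\end{equation}
Both weights are decreasing and at most $s^{-1/2}$, and $|p_s|\leq1/s+1/g(-s)$ on $[0,1]$. The integrals therefore converge to polynomials of the stated degrees. By~\eqref{eq:rep}, \eqref{eq:split}, \eqref{eq:far}, and~\eqref{eq:near}, each norm in~\eqref{eq:lem4} is at most a constant times
\begin{equation}\label{eq:two}
\int_0^{s_0}\omega(s)\left(\frac{s_0}{s}\right)^{2/3}\dd s+\int_{s_0}^\infty\frac{\omega(s)}{g(-s)}\dd s
\end{equation}
with the corresponding weight $\omega$. Since $r_s$ and $g_s$ take values in $[0,1]$, the same expression with $\omega=\omega_S$ bounds $\max|h-h_K|$.

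For $K=1$, the expression~\eqref{eq:two} is finite. For $K\geq2$, its second integral is at most $s_0\,\omega(s_0)$ by~\eqref{eq:grow}. The bounds $\omega_S\leq1/4$ and $\omega_C(s)\leq\ln(1+2/\sqrt s)$ now show that~\eqref{eq:two} is $O(s_0)$ for the entropy and $O(s_0\ln M)$ for the capacity.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop2}]
The polynomial $h_1$ is constant, so the case $K=1$ of lemma~\ref{lem4} gives
\begin{equation}\label{eq:tail}
\|\bar S\|\lesssim1,\qquad t\geq4.
\end{equation}
This is the tail bound. Next take $K=\lfloor(t+4)/8\rfloor\geq t/11$ and decompose
\begin{equation}\label{eq:ZR}
\bar S=Z+R,\qquad Z=Y[h_K],\qquad R=Y[h-h_K].
\end{equation}
The variables $Z$, $Z^2$, and $Y[u_K]$ belong to $\cP_k$, so their averages over $\nu$ equal their Haar averages. The first and the last of these averages vanish, and~\eqref{eq:lem4} gives~\eqref{eq:upm} and~\eqref{eq:upc}. By~\eqref{eq:lem4}, \eqref{eq:tail}, and the Cauchy-Schwarz inequality, the average of $\bar S^2-Z^2=R(2\bar S-R)$ is $O(t^{-2})$ under both measures. Hence $\E_\nu[\bar S^2]=\V[S]+O(t^{-2})$. Subtracting $(\E_\nu[\bar S])^2=O(t^{-4})$ proves~\eqref{eq:upv}.
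\end{proof}

We note that proposition~\ref{prop2} tolerates exponentially small errors in~\eqref{eq:design}. Let $\mathcal{F}$ be the space of real linear functions of $\rho^{\otimes t}$, which has dimension at most $4^{Nt}$. Suppose that
\begin{equation}\label{eq:appr}
\left|\E_\nu[\Phi]-\E[\Phi]\right|\leq2^{-Nt}\left(\E[\Phi^2]\right)^{1/2}\qquad\text{for all }\Phi\in\mathcal{F}.
\end{equation}
The difference on the left is $\E[\Psi\Phi]$ for some $\Psi\in\mathcal{F}$ with $\E[\Psi^2]\leq4^{-Nt}$. By transitivity of the group action, the squares of an orthonormal basis of $\mathcal{F}$ sum to $\dim\mathcal{F}$ at every state, so $|\Psi|\leq1$. The equal mixture $\nu'$ of $\nu$ and the measure with Haar density $1-\Psi$ is then an exact design. We have $\nu\leq2\nu'$, and
\begin{equation}
\E_\nu[\Phi]-\E[\Phi]=2\left(\E_{\nu'}[\Phi]-\E[\Phi]\right)+\E[\Psi\Phi]
\end{equation}
for every bounded $\Phi$. The choices $\Phi=\bar S,\bar S^2,Y[u]$ have bounded Haar second moments by lemmas~\ref{lem2}(b) and~\ref{lem4}. Thus proposition~\ref{prop2} also holds under~\eqref{eq:appr}, with a larger constant.

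\subsection{Lower bounds on entropy variance and mean capacity}\label{sec:2.4}
In this section we prove proposition~\ref{prop3}, with $a$ fixed. Let $J$ be the Jacobi matrix of multiplication by $1-2y$ in the orthonormal polynomials of $w$, with rows indexed by $j\geq0$. It does not depend on $m$. Its diagonal entries tend to $0$, and its off-diagonal entries, taken positive, tend to $1/2$~\cite{Szego}. The Jacobi matrix of $w_L$ is the truncation $J_L$ of $J$ to the indices $j<m+L$. The one-point densities of the two ensembles therefore give
\begin{equation}\label{eq:trace}
\E_{\nu_L}\!\left[Y[\cos2l\theta]\right]=\sum_{j=0}^{m-1}\left(T_l(J_L)-T_l(J)\right)_{jj},\qquad l\geq1.
\end{equation}
Since the matrices are tridiagonal, a summand vanishes unless $i=m+L-j$ is at most $l/2$. Each summand has modulus at most $2$, so the sum has modulus at most $l$.

Let $m\to\infty$ and use the index $i$. Then $J$ tends entrywise to the matrix $J_{\mathbb{Z}}$ on $i\in\mathbb{Z}$ with zero diagonal and off-diagonal entries $1/2$, while $J_L$ tends to the restriction $J_+$ of $J_{\mathbb{Z}}$ to $i\geq1$. The matrix $T_l(J_{\mathbb{Z}})$ is the average of the shifts by $l$ and $-l$, and $J_+$ represents $J_{\mathbb{Z}}$ on odd sequences. Hence $T_l(J_{\mathbb{Z}})_{ii}=0$ and $T_l(J_+)_{ii}=-\delta_{l,2i}/2$. The sum~\eqref{eq:trace} runs over $i>L$. By dominated convergence, any $f=\sum_l\hat f_l\cos2l\theta$ with $\sum_ll|\hat f_l|<\infty$ satisfies
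\begin{equation}
\lim_{m\to\infty}\E_{\nu_L}[Y[f]]=-\frac12\sum_{i>L}\hat f_{2i}.
\end{equation}
Inserting the coefficients~\eqref{eq:coef} of appendix~\ref{app:A}, we obtain
\begin{align}
\lim_{m\to\infty}\left(\E_{\nu_L}[S]-\E[S]\right)&=\sum_{i>L}\frac{1}{4i(16i^2-1)}\sim\frac{1}{128L^2},\label{eq:limS}\\
\lim_{m\to\infty}\left(\E_{\nu_L}[C]-\E[C]\right)&=-\frac12\sum_{i>L}\hat u_{2i}\sim\frac{\ln L}{32L^2}.
\end{align}
The equivalents are for $L\to\infty$, and both limits are positive for every $L$. By~\eqref{eq:nuL}, the choice $L=t$ proves~\eqref{eq:lom} and~\eqref{eq:loc}.

For the variance, we mix two quadrature designs whose mean entropies differ by order $L^{-2}$. A mixture with constant weights would add only $O(L^{-4})$ to the average of their variances. We therefore correlate the mixing weights with the entropy, using the following lemma. It is proved in appendix~\ref{app:B} from the results of section~\ref{sec:2.5}, which do not use proposition~\ref{prop3}.

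\begin{lemma}\label{lem5}
For each $\eta>0$ there are $\Lambda$ and $L_0$, depending only on $\eta$, with the following property. For $L\geq L_0$ and $m\geq m_0(a,L,\eta)$, there is a real $\Theta\in\cP_L$ such that $|\Theta|\leq\Lambda$ almost surely and $\|1-\Theta\bar S\|_2\leq\eta$, under both $\nu_L$ and $\nu_{2L}$.
\end{lemma}

Let $\Delta=\E_{\nu_L}-\E_{\nu_{2L}}$, a functional that vanishes on $\cP_{2L+1}$. Define the nonnegative measures
\begin{equation}
\nu^\pm=\frac12\left(1\pm\frac{\Theta}{\Lambda}\right)\nu_L+\frac12\left(1\mp\frac{\Theta}{\Lambda}\right)\nu_{2L}.
\end{equation}
For $\Phi\in\cP_{L+1}$, we have $\E_{\nu^\pm}[\Phi]=\E[\Phi]\pm\Delta[\Theta\Phi]/(2\Lambda)=\E[\Phi]$. By lemma~\ref{lem1}, both measures define $(2L+3)$-designs. Moreover,
\begin{equation}\label{eq:pm}
\E_{\nu^+}[\bar S^2]-\E_{\nu^-}[\bar S^2]=\frac{1}{\Lambda}\Delta[\Theta\bar S^2].
\end{equation}

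Use the decomposition~\eqref{eq:ZR} with $K=\lfloor L/2\rfloor$. Lemma~\ref{lem4} gives $\|R\|_2\leq c_1/L^2$ under $\nu_L$ and $\nu_{2L}$, with an absolute constant $c_1$. By~\eqref{eq:limS}, $\Delta[R]=\Delta[S]$ has a limit of at least $1/(512L^2)$, so $\Delta[R]\geq1/(600L^2)$ for large $m$. Since $\Theta Z^2\in\cP_{2L}$,
\begin{align}
\Delta[\Theta\bar S^2]&=\Delta[\Theta(2\bar SR-R^2)]=2\Delta[R]-2\Delta[(1-\Theta\bar S)R]-\Delta[\Theta R^2]\nonumber\\
&\geq\frac{1}{300L^2}-\frac{4\eta c_1}{L^2}-\frac{2\Lambda c_1^2}{L^4}.
\end{align}
Choose $\eta=1/(2400c_1)$, which makes $\Lambda$ and $L_0$ absolute constants. By~\eqref{eq:upm}, the squares of $\E_{\nu^\pm}[\bar S]$ are $O(L^{-4})$. It now follows from~\eqref{eq:pm} that
\begin{equation}
\V_{\nu^+}[S]-\V_{\nu^-}[S]\geq\frac{1}{600\Lambda L^2}-O(L^{-4})\gtrsim L^{-2}
\end{equation}
whenever $L$ is at least an absolute constant $L_1\geq L_0$. At least one of the two variances differs from $\V[S]$ by half of this gap. Taking $L=\max(t,L_1)$ proves~\eqref{eq:lov} and completes the proof of proposition~\ref{prop3}.

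\subsection{Comparison of entropy distributions}\label{sec:2.5}
We now prove proposition~\ref{prop4}, beginning with~\eqref{eq:wass}. By~\eqref{eq:tail}, we may assume that $k$ exceeds an absolute constant. Take $K=\lfloor\sqrt k\rfloor$ in~\eqref{eq:ZR}. Then $\|R\|\lesssim1/k$, so it suffices to compare the two laws of $Z=Y[h_K]$.

Put $p(\theta)=h_K(\sin^2\theta)$, a trigonometric polynomial of degree less than $2K$. Lemma~\ref{lem4} gives $|h_K-h_{\lceil K/2\rceil}|\lesssim K^{-2}$ on $[0,1]$. By Bernstein's inequality, the $\theta$-derivative of this difference is $O(1/K)$. Iterating down to the constant $h_1$ gives $|p'|\lesssim1$ on the real line. The same bound holds, up to a factor $\e^2$, on the strip $|\Im\theta|\leq1/K$. Thus $|\Im p|\leq c_2/K$ on this strip, with an absolute constant $c_2$.

Let $\tau$ be real with $|\tau|\leq T=k/(4c_2)$. Then $|\e^{\pm\imath\tau p}|\leq\e^{k/(4K)}$ on the strip. The coefficient of $\e^{2\imath l\theta}$ in the even, $\pi$-periodic function $\e^{\imath\tau p}$ has modulus at most $\e^{k/(4K)-2|l|/K}$. Truncating the Fourier series to $|l|\leq k$ gives a polynomial $q(y)$ of degree at most $k$ with
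\begin{equation}
\left|q\,\e^{-\imath\tau p}-1\right|\leq2K\e^{-k/(2K)}\leq\epsilon:=2K\e^{-K/2},\qquad |\Im\theta|\leq\frac{1}{2K}.
\end{equation}
For large $k$, the function $f=\ln(q\,\e^{-\imath\tau p})$ is therefore analytic on this smaller strip, and $|\hat f_l|\leq4\epsilon\,\e^{-l/K}$. By~\eqref{eq:cheb}, we have $\|Y[f]\|\lesssim\epsilon K^6$. Expanding the exponential then gives $\|\e^{Y[f]}-1\|_1\lesssim\epsilon K^6$, under both $\nu$ and the Haar measure. The variable $\e^{\imath\tau Z+Y[f]}$ is a constant multiple of $\prod_iq(y_i)\in\cP_k$, so its two averages agree. Consequently,
\begin{equation}\label{eq:char}
\left|\E_\nu\big[\e^{\imath\tau Z}\big]-\E\big[\e^{\imath\tau Z}\big]\right|\lesssim\epsilon K^6,\qquad|\tau|\leq T.
\end{equation}

Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Replace it by a $1$-Lipschitz function that agrees with it on $[-k,k]$ and vanishes outside $[-2k,2k]$. This changes its value at $z$ by at most $2z^2/k$, and hence changes both averages of $\phi(Z)$ by $O(1/k)$. Next convolve with the probability density proportional to $(\sin(Tz/4)/z)^4$, which changes the function by $O(1/T)$ uniformly. The Fourier transform of the result is $O(k^2)$ and is supported in $[-T,T]$. By Fourier inversion and~\eqref{eq:char}, its two averages differ by $O(k^3\epsilon K^6)=O(1/k)$. This proves~\eqref{eq:wass}.

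Now fix $a$. We use~\cite[theorem 2.5]{BD17}: if the entries of the Jacobi matrix of a weight converge, the off-diagonal ones to a positive limit, then the centered linear statistic of any real polynomial over the corresponding ensemble converges in distribution to a centered Gaussian as $m\to\infty$. This applies to $Y[h_K]$ under the Haar measure for each $K$. By lemma~\ref{lem4}, every limit law of $\bar S$ is then a limit of centered Gaussian laws, and so is itself centered Gaussian. Its variance is $v$ by~\eqref{eq:haar} and~\eqref{eq:tail}. Hence
\begin{equation}\label{eq:clt}
\bar S\longrightarrow\mathcal{N}(0,v)\quad\text{in distribution under the Haar measure.}
\end{equation}

If $t_m\to\infty$, then~\eqref{eq:wass} transfers this limit to every sequence of $t_m$-designs. Otherwise there are a fixed $L$ and a subsequence on which $t_m\leq L$, and there $\nu_L$ is a $t_m$-design. Under $\nu_L$ only $L$ nodes are empty, so $S$ is confined to an interval of length $L\ln2$. Since $\V[S]\to v>0$, the variable $X$ is confined to an interval of bounded length and cannot converge to a standard Gaussian. This completes the proof of proposition~\ref{prop4}.

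\section{Conclusion}
We have determined how much of the Haar measure the second-order statistics of fermionic Gaussian states require. The bounded entropy variance and, for fixed dimension difference, the capacity slope hold over every exact $4$-design and fail over some $3$-designs. The remaining errors are at most of order $t^{-2}$ and $t^{-2}\ln t$ in all dimensions, and these orders are attained for fixed dimension difference and large dimensions. We have not determined whether the errors decay faster at a fixed ratio $m/n<1$, or whether the rate in~\eqref{eq:wass} is optimal for large $m$. Approximate designs less accurate than~\eqref{eq:appr} are also not covered.

\appendix
\section{Integral representations of entropy and capacity}\label{app:A}
This appendix derives~\eqref{eq:rep} and the cosine coefficients used in section~\ref{sec:2.4}. For the entropy, the substitution $s=\xi^2-1$ gives
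\begin{equation}
h'(y)=\frac{\artanh x}{2x}=\frac12\int_1^\infty\frac{\mathrm{d}\xi}{\xi^2-x^2}=\frac14\int_0^\infty\frac{\mathrm{d}s}{(s+y)\sqrt{1+s}}.
\end{equation}
Integrating from $h(0)=0$ and then integrating by parts in $s$, we find
\begin{equation}
h(y)=\frac14\int_0^\infty\frac{\ln(1+y/s)}{\sqrt{1+s}}\dd s=\int_0^\infty\frac{\sqrt{1+s}-1}{2s}\,\frac{y}{s+y}\dd s,
\end{equation}
which is the first identity in~\eqref{eq:rep}.

For the capacity, the function $u(y)/y=\artanh^2\sqrt{1-y}$ is analytic on $\mathbb{C}\setminus(-\infty,0]$. It is $O(\ln^2|y|)$ at the origin and tends to $-\pi^2/4$ at infinity. Its boundary values at $y=-s\mp\imath0$ are $(\omega_C(s)\pm\imath\pi/2)^2$, with imaginary parts $\pm\pi\omega_C(s)$. Cauchy's formula on a keyhole contour gives
\begin{equation}
\frac{u(y)}{y}=-\frac{\pi^2}{4}+\int_0^\infty\frac{\omega_C(s)}{s+y}\dd s,
\end{equation}
which is the second identity in~\eqref{eq:rep}.

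With $s=\sinh^2\eta$, the expansion of the Poisson kernel reads
\begin{equation}
r_s(\sin^2\theta)=1-\tanh\eta\left(1+2\sum_{l\geq1}\e^{-2l\eta}\cos2l\theta\right).
\end{equation}
For $l\geq2$, the $l$-th cosine coefficient of $h$ or $u$ is therefore
\begin{equation}
-4\int_0^\infty\omega(\sinh^2\eta)\sinh^2\eta\;\e^{-2l\eta}\dd\eta
\end{equation}
with the corresponding weight~\eqref{eq:omega}. Since $\omega_S(s)s=(\cosh\eta-1)/2$ and $\omega_C(s)=\ln\coth(\eta/2)$, we obtain
\begin{equation}\label{eq:coef}
\hat h_l=-\frac{1}{l(4l^2-1)},\qquad \hat u_l=-4\int_0^\infty\ln\!\left(\coth\frac\eta2\right)\sinh^2\eta\;\e^{-2l\eta}\dd\eta\sim-\frac{\ln l}{l^3}.
\end{equation}
The equivalent for $l\to\infty$ follows by substituting $\eta=z/l$ and applying dominated convergence. All of these coefficients are negative.

\section{Construction of the bounded multiplier}\label{app:B}
This appendix proves lemma~\ref{lem5}. Let $G$ have the law $\mathcal{N}(0,v)$. Polynomials are dense in the $L^2$ space of the weight $z^2\e^{-z^2/(2v)}$, and this space contains $1/z$. Hence there is a real polynomial $F$, depending only on $\eta$, such that $1-GF(G)$ has $L^2$ norm less than $\eta/4$.

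On the set of laws obeying the tail bound~\eqref{eq:tail}, all moments are continuous under weak convergence. Weak convergence on this set is also equivalent to uniform convergence against $1$-Lipschitz functions. It follows from~\eqref{eq:wass} and~\eqref{eq:clt} that
\begin{equation}\label{eq:F}
\|1-\bar SF(\bar S)\|_2\leq\eta/2
\end{equation}
under $\nu_L$ and $\nu_{2L}$, once $L$ is large in terms of $\eta$ and $m$ is large in terms of $a$ and $\eta$. It remains to replace the argument of $F$ by a bounded polynomial statistic.

Let $K_0\geq1$ and $0<\epsilon<1$ be chosen below, and assume $L\geq\max(2K_0,2/\epsilon)$. Put $Z_0=Y[h_{K_0}]$. Under both designs, lemma~\ref{lem4} gives $\|\bar S-Z_0\|\lesssim K_0^{-2}$ and $\|Z_0\|\lesssim1$. At most $2L$ nodes are empty, so $Z_0$ ranges in an interval of length at most $4L\max|h_{K_0}|$. Its mean is zero by lemma~\ref{lem1}. Hence $|Z_0|\leq D=c_3L$ almost surely, with an absolute constant $c_3\geq1$.

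Choose an odd integer $d\in[\epsilon L,2\epsilon L]$ and define
\begin{equation}
W=\frac Dd\sin\left(d\arcsin\frac{Z_0}{D}\right)=\pm\frac DdT_d\!\left(\frac{Z_0}{D}\right),\qquad \Theta=F(W).
\end{equation}
Then $W$ is a polynomial of degree $d$ in $Z_0$. The inequalities $|\arcsin z|\leq\pi|z|/2$ and $|\sin z-z|\leq|z|^3/6$ give
\begin{equation}
|W|\leq\frac{c_3}{\epsilon},\qquad |W|\leq2|Z_0|,\qquad |W-Z_0|\leq\frac{2d^2}{D^2}|Z_0|^3\leq8\epsilon^2|Z_0|^3.
\end{equation}
Thus $\|W\|\lesssim1$ and $\|W-\bar S\|_4\lesssim K_0^{-2}+\epsilon^2$. The mean value theorem and H\"older's inequality yield
\begin{equation}\label{eq:FW}
\left\|\bar S\left(F(W)-F(\bar S)\right)\right\|_2\leq c_F\left(K_0^{-2}+\epsilon^2\right),
\end{equation}
where $c_F$ depends only on $F$.

Choose first $K_0$ and then $\epsilon$ so that the right side of~\eqref{eq:FW} is at most $\eta/2$ and $2\epsilon K_0\deg F\leq1$. The degree of $\Theta$ in each variable is then at most $dK_0\deg F\leq L$, so $\Theta\in\cP_L$. It is bounded by $\Lambda=1+\max\{|F(z)|:|z|\leq c_3/\epsilon\}$, which depends only on $\eta$. Finally, \eqref{eq:F} and~\eqref{eq:FW} give $\|1-\Theta\bar S\|_2\leq\eta$. This proves lemma~\ref{lem5}.

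\begin{thebibliography}{99}
\bibitem{BHK21} Bianchi E, Hackl L and Kieburg M 2021 The Page curve for fermionic Gaussian states \emph{Phys. Rev.} B \textbf{103} L241118
\bibitem{HW22} Huang Y and Wei L 2021 Second-order statistics of fermionic Gaussian states arXiv:2111.08216
\bibitem{BNP21} Bhattacharjee B, Nandy P and Pathak T 2021 Eigenstate capacity and Page curve in fermionic Gaussian states arXiv:2109.00557
\bibitem{HW23a} Huang Y and Wei L 2022 Entropy fluctuation formulas of fermionic Gaussian states arXiv:2211.16709
\bibitem{HW23b} Huang Y and Wei L 2023 Entanglement capacity of fermionic Gaussian states arXiv:2302.02229
\bibitem{WHLB23} Wan K, Huggins W J, Lee J and Babbush R 2023 Matchgate shadows for fermionic quantum simulation \emph{Commun. Math. Phys.} \textbf{404} 629
\bibitem{STT26} Sierant P, Turkeshi X and Tarabunga P S 2026 Theory of the matchgate commutant arXiv:2603.12392
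\bibitem{BDLCG26} Braccia P, Diaz N L, Larocca M, Cerezo M and Garc\'ia-Mart\'in D 2026 The commutant of fermionic Gaussian unitaries arXiv:2603.19210
\bibitem{WCL26} West M, Cerezo M and Larocca M 2026 Strong matchgate designs in nearly optimal depth arXiv:2609.26677
\bibitem{Low09} Low R A 2009 Large deviation bounds for $k$-designs \emph{Proc. R. Soc.} A \textbf{465} 3289
\bibitem{LLZZ18} Liu Z-W, Lloyd S, Zhu E Y and Zhu H 2018 Entanglement, quantum randomness, and complexity beyond scrambling \emph{J. High Energy Phys.} JHEP07(2018)041
\bibitem{BD17} Breuer J and Duits M 2017 Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients \emph{J. Amer. Math. Soc.} \textbf{30} 27 (arXiv:1309.6224)
\bibitem{Sodin00} Sodin M 2000 Zeros of Gaussian analytic functions \emph{Math. Res. Lett.} \textbf{7} 371
\bibitem{BCG22} Bordenave C, Chafa\"i D and Garc\'ia-Zelada D 2022 Convergence of the spectral radius of a random matrix through its characteristic polynomial \emph{Probab. Theory Relat. Fields} \textbf{182} 1163
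\bibitem{BD14} Breuer J and Duits M 2013 The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles arXiv:1301.2061
\bibitem{Hardy15} Hardy A 2012 Average characteristic polynomials of determinantal point processes arXiv:1211.6564
\bibitem{BR04} Botero A and Reznik B 2004 BCS-like modewise entanglement in fermion Gaussian states \emph{Phys. Lett.} A \textbf{331} 39
\bibitem{Szego} Szeg\H{o} G 1975 \emph{Orthogonal Polynomials} 4th edn (Providence, RI: American Mathematical Society)
\bibitem{Aomoto87} Aomoto K 1987 Jacobi polynomials associated with Selberg integrals \emph{SIAM J. Math. Anal.} \textbf{18} 545
\end{thebibliography}
\end{document}
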